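# The Worst-Case Number of Removals in Deep Community Detection by Local Fiedler Vector Centrality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Hero expose deep communities by deleting the edges or nodes of highest local Fiedler vector centrality (LFVC) until a graph falls apart. This paper determines how many deletions that takes in the worst case. We consider simple graphs on $n$ nodes made of two connected communities, each with at least $n/3$ nodes, joined by at most $k\le n^2$ arbitrarily placed noise edges. Greedy edge removal disconnects every such graph within $O(k^{1/3}n^{4/3})$ deletions. We construct graphs on which every strategy that deletes edges in LFVC order needs $\Omega(k^{1/3}n^{4/3})$ deletions, however often it recomputes the Fiedler vector. If only $r$ Fiedler vectors are computed, each followed by deletion of all edges above a threshold, the worst case for fixed $r$ has order $n\min\{n,(kn)^{\alpha_r}\}$, where $\alpha_r=3^{r-1}/(3^r-1)$. For a single noise edge, the worst case is therefore $\Theta(n^{3/2})$ for batch removal and $\Theta(n^{4/3})$ for greedy removal, and $\Theta(\log\log n)$ threshold rounds are necessary and sufficient to match the latter. Greedy node removal can need $\Omega(n)$ deletions where one suffices.

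## I. Introduction

Divisive methods find communities by ranking the edges or nodes of a network and deleting the top-ranked ones until the network splits [1]. Chen and Hero [2] derived such a ranking, the local Fiedler vector centrality (LFVC), from the sensitivity of algebraic connectivity [3] to deletions. They treat the observed graph as a union of connected *deep communities* corrupted by noise edges, and use LFVC to remove the noise.

The number of deletions is a basic measure of such a method. Every deletion inside a community destroys part of the signal, and in the greedy method every deletion costs an eigenvector computation. The approximation guarantee in [2] does not control this number. It compares greedy removal with the best batch of the same size, as measured by an upper bound on algebraic connectivity. One would like a guarantee in terms of the number $k$ of noise edges.

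We find the best possible guarantee of this kind for two communities of comparable size, when the noise edges may be placed anywhere. Greedy edge removal stops within $O(k^{1/3}n^{4/3})$ deletions, and no choice of batch sizes, recomputation times or tie-breaking improves this order. In particular, a graph can consist of two $\Omega(n^{1/3})$-connected communities joined by one edge, and yet LFVC deletes $\Omega(n^{4/3})$ community edges before it reaches that edge.

We also determine what recomputation is worth. For $k=1$, the worst-case cost of the best strategy with a given number of threshold rounds has the following order.

| Rounds | $1$ | $2$ | $3$ | fixed $r$ | unlimited |
|---|---|---|---|---|---|
| Deleted edges | $n^{3/2}$ | $n^{11/8}$ | $n^{35/26}$ | $n^{1+\alpha_r}$ | $n^{4/3}$ |

The first column is the edge version of the optimal batch strategy that serves as the benchmark in [2]. Measured by deletions, its worst case is polynomially worse than that of the greedy method.

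Sec. II reviews the background and the closest earlier work. Sec. III defines removal schedules. Sec. IV gives the upper bounds and Sec. V the matching constructions. Sec. VI concludes, and the proofs are in the appendices. Matrices and vectors are set in boldface, $\mathbf 1$ is the all-ones vector, and inequalities between matrices or vectors are entrywise. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless $r$ is declared fixed.

## II. Algebraic Connectivity, LFVC, and Spectral Cuts

### A. The graph Laplacian

All graphs are simple, undirected and unweighted. Let $G=(\mathcal V,\mathcal E)$ have $n\ge2$ nodes, adjacency matrix $\mathbf A$ and Laplacian $\mathbf L$. Its algebraic connectivity is

$$\lambda_2(G)=\min_{\|\mathbf x\|_2=1,\ \mathbf x\perp\mathbf 1}\ \sum_{(i,j)\in\mathcal E}(x_i-x_j)^2. \tag{1}$$

A minimizer $\mathbf y$ is a Fiedler vector. We write $\lambda=\lambda_2(G)$ and $\Lambda=n^2\lambda$. A connected graph satisfies $\lambda\ge4/(n\operatorname{diam}G)$ [4], so $\Lambda\ge4$. Summing $\mathbf{Ly}=\lambda\mathbf y$ over a set $\mathcal S$ gives

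$$\sum_{i\in\mathcal S,\ j\notin\mathcal S}\mathbf A_{ij}(y_i-y_j)=\lambda\sum_{i\in\mathcal S}y_i. \tag{2}$$

### B. Local Fiedler vector centrality

We call $|y_i-y_j|$ the *drop* of the edge $(i,j)$. The edge-LFVC of [2] is the square of the drop. The node-LFVC of a node is the sum of the edge-LFVC over its edges. Rescaling $\mathbf y$ changes neither ranking.

The greedy method deletes one top-ranked edge or node and then recomputes $\mathbf y$. The optimal batch of $h$ edges in the sense of [2] consists of the $h$ edges of largest drop in the input graph. Ghosh and Boyd [5] had earlier used the same score to add edges.

### C. Worst-case results for spectral methods

Guattery and Miller [6] built graphs on which cuts read from low Laplacian eigenvectors are polynomially worse than optimal. Urschel and Zikatanov [7] showed that spectral bisection can have additive error $\Omega(n^2)$. Gunluk and Oliveira [8] proved polynomial lower bounds even when every eigenvector of the normalized Laplacian is swept.

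These results concern the eigenvectors of one fixed graph. We borrow from [6] the idea of hiding a sparse cut behind a slower mode. The new difficulty is to keep it hidden while the algorithm changes the graph. We know of no earlier nontrivial worst-case bound on the number of LFVC deletions.

## III. Deep Communities and Removal Schedules

For integers $1\le k\le n^2$, let $\mathcal G(n,k)$ be the class of connected $n$-node graphs whose nodes split into two *communities* such that

- each community has at least $n/3$ nodes and induces a connected subgraph;
- at most $k$ edges, the *noise edges*, join the two communities.

This is the signal plus noise model of [2] with two communities, except that the noise edges are arbitrary rather than random. Testing (1) on the centered indicator of a community gives

$$\Lambda\le\tfrac92kn\qquad\text{for }G\in\mathcal G(n,k). \tag{3}$$

A *round* computes a Fiedler vector of the current graph, lists the edges by decreasing drop, and deletes an initial segment of the list. It is a *threshold round* if it deletes exactly the edges with drop greater than some number $\gamma$, that is, if it does not split a tie. A *schedule* is a sequence of rounds that ends as soon as a round leaves the graph disconnected. Its *cost* is the total number of deleted edges. Define

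- $h_{\rm gr}(G)$, the largest cost of a greedy schedule, which deletes one edge per round;
- $h_r(G)$, the smallest cost of a schedule of at most $r$ threshold rounds;
- $h_\infty(G)$, the smallest cost of any schedule.

Thus $h_\infty\le h_{\rm gr}$ and $h_\infty\le h_r$. The minima allow the segment lengths and thresholds to be chosen with full knowledge of $G$.

## IV. Upper Bounds for Greedy and Batch Removals

Both upper bounds rest on the fact that small drops force small algebraic connectivity.

**Lemma 1.** *Let $\mathbf x\perp\mathbf 1$ be a unit vector with $|x_i-x_j|\le\gamma$ on every edge of an $n$-node graph $G$, where $\gamma\ge0$. Then $\lambda_2(G)\le21\,n^{5/2}\gamma^3$.*

*Proof.* See Appendix A.

Up to the constant, Lemma 1 also follows from the inequality $\lambda_2\le3456\,n/(\operatorname{diam}G)^3$ of Chen, Li and Wang [9, Thm. 5.2]. We use it with $\lambda_2$ as a potential, much as effective resistance is used to count deletions of congested edges in [10]. Put

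$$\alpha_r=\frac{3^{r-1}}{3^r-1}=\frac13+\frac1{3(3^r-1)}.$$

> **Algorithm 1: Edge-LFVC removal in $r$ rounds**
>
> **Input:** a connected graph $G$ and an integer $r\ge1$.
>
> Set $H=(13n^2\lambda_2(G))^{\alpha_r}$. For $t=0,\dots,r-1$, while the graph is connected:
>
> 1. Compute its algebraic connectivity $\lambda_t$ and a unit Fiedler vector.
> 2. Delete all edges with drop greater than $\gamma_t=4^t\lambda_t\sqrt n/H^2$.

**Theorem 1.** *Every connected graph satisfies*

$$h_{\rm gr}(G)\le23\,n\Lambda^{1/3},\qquad h_r(G)\le2n(13\Lambda)^{\alpha_r},$$

*and Algorithm 1 meets the second bound. In particular, for $G\in\mathcal G(n,k)$,*

$$h_{\rm gr}(G)\le38\,k^{1/3}n^{4/3},\qquad h_r(G)\le16\,n\min\{n,(kn)^{\alpha_r}\}.$$

*Proof.* See Appendix B.

## V. Matching Lower Bounds

### A. Two-armed graphs

All our examples share one frame. A *two-armed graph* has four disjoint parts:

- a *hub*, which is an independent set of $z$ nodes;
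- two connected *arms* $\mathcal X^+$ and $\mathcal X^-$, each containing a *port* of $z$ nodes that is completely joined to the hub;
- a clique $\mathcal Q$ of $N$ nodes.

In addition, $a$ hub nodes are completely joined to $a$ clique nodes, where $1\le a\le\min\{z,N/2\}$. There are no other edges between the parts. The hub and arms form one community, the clique forms the other, and there are $a^2$ noise edges.

Let $\mathbf L^\pm$ be the principal submatrix of $\mathbf L$ on $\mathcal X^\pm$, and let $\mu^\pm$ be its least eigenvalue. We always arrange that

$$\max\{\mu^+,\mu^-\}\le\frac{a^2}{6N}. \tag{4}$$

**Lemma 2.** *Assume (4). Let $\mathbf y$ be a Fiedler vector, with mean $m_0$ on the hub and mean $m_Q$ on the clique.*

1. *We have $\lambda\le\max\{\mu^+,\mu^-\}$, and $m_Q=\kappa m_0$ for some $\kappa\in[1,2]$. Every noise edge has drop $\delta=\lambda N|m_Q|/a^2\le|m_0|/3$. Clique edges have drop at most $2a\delta/N\le\delta$, and hub entries are within $\delta$ of $m_0$.*
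2. *After exchanging the arms and changing the sign of $\mathbf y$ if necessary, $y_v\ge m_0\ge0$ for all $v\in\mathcal X^+$.*
3. *If the arms are identical, ports included, then $\lambda=\mu^+$ and $\mathbf y$ vanishes on the hub and the clique. On the two arms it equals opposite multiples of the positive eigenvector of $\mathbf L^+$.*

*Proof.* See Appendix C. The argument is in the spirit of the Perron components of Kirkland and Fallat [11].

### B. Unlimited recomputation

In the next three theorems, $c>0$ and $n_0$ are absolute constants.

**Theorem 2.** *For all $n\ge n_0$ and $1\le k\le n^2$ there is a graph $G\in\mathcal G(n,k)$ with*

$$h_\infty(G)\ge c\,k^{1/3}n^{4/3}.$$

*Both communities have node connectivity at least $c(kn)^{1/3}$. In every schedule, the first $c\,k^{1/3}n^{4/3}$ deleted edges all lie inside one community.*

*Proof.* See Appendix D.

Each arm is a chain of layers of width about $(kn)^{1/3}$, with bundles of shortcuts that skip a layer. A shortcut has almost twice the drop of an ordinary edge, so the shortcuts are deleted first, and their deletion leaves the graph connected.

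The danger is that the deletions unbalance the arms. For $k=1$, an imbalance of a large constant number of layers, out of about $n^{2/3}$, could already expose the noise edge. The proof shows that the LFVC order itself keeps the two arms within one bundle of each other.

### C. Limited recomputation

**Theorem 3.** *For all $n\ge n_0$, $1\le k\le n^2$ and $r\ge1$ there is a graph $G\in\mathcal G(n,k)$ with*

$$h_r(G)\ge c\,2^{-15\cdot18^r}\,n\min\{n,(kn)^{\alpha_r}\}.$$

*For $r=1$ the bound also holds for a round that splits ties.*

*Proof.* See Appendix E.

Here each arm is a band graph containing a stretch of bandwidth $H$ and a stretch of smaller bandwidth $w$. A low threshold deletes about $nH$ edges of the first stretch. A high threshold can only thin the second, from bandwidth $w$ to about $w^3/H^2$. Iterating this cubic map $r$ times gives the exponent $\alpha_r$.

**Corollary 1.** *With $r=\lceil\log_3(1+\log_2n)\rceil$, Algorithm 1 has cost $O(k^{1/3}n^{4/3})$ on $\mathcal G(n,k)$. Conversely, if $h_r(G)=O(n^{4/3})$ throughout $\mathcal G(n,1)$, then $r=\Omega(\log\log n)$.*

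*Proof.* For the stated $r$ we have $(kn)^{\alpha_r-1/3}\le2$, so Theorem 1 gives the first claim. For the converse, Theorem 3 gives $n^{1/(3(3^r-1))}=O(2^{15\cdot18^r})$, and hence $\log n=O(54^r)$. ∎

### D. Node removal

For node-LFVC, the trivial bound of $n$ deletions is already of the right order.

**Theorem 4.** *For every $n\ge n_0$ there is a graph in $\mathcal G(n,1)$, with both communities 4-connected, on which every run of greedy node-LFVC deletes at least $cn$ nodes without disconnecting the graph. Deleting one end of the noise edge separates the communities.*

*Proof.* See Appendix F.

## VI. Conclusion

For two communities of comparable size joined by $k$ arbitrary edges, greedy edge-LFVC has worst-case cost $\Theta(k^{1/3}n^{4/3})$, and no schedule that follows the LFVC order does better. The number of eigenvector computations, however, can be cut to $O(\log\log n)$ at the same worst-case cost. For threshold rounds and $k=1$, this number is optimal in order.

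The lower bounds count deletions. They do not assert that the final partition is wrong, and their constants are small and unoptimized. The constructions also choose where the noise edges lie. We leave open the worst case for arbitrary communities joined by random noise edges.

## Appendix A: Proof of Lemma 1

We may assume that $G$ is connected, so $\gamma>0$. Let $x_*$ be a median entry of $\mathbf x$ and put $f_i=(x_i-x_*)/\gamma$. Call $\lceil f_i\rceil$ the level of $i$, and let $n_j$ be the number of nodes of level $j$. Levels of adjacent nodes differ by at most one.

Fix $t>0$ such that $s=|\{i:f_i>t\}|$ is positive, and put $q=\lfloor t\rfloor+1$. By connectivity, $n_0,\dots,n_q$ are positive. Define a test vector that is zero on levels at most $0$ and increases by $1/(n_jn_{j+1})$ from level $j$ to level $j+1$ for $0\le j<q$. On levels at least $q$ it has the constant value

$$\rho=\sum_{j=0}^{q-1}\frac1{n_jn_{j+1}}\ge\sum_{j=0}^{q-1}\frac4{(n_j+n_{j+1})^2}\ge\frac{q^3}{n^2},$$

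where the last step uses convexity.

The quadratic form of this vector is at most $\rho$. At least $n/2$ of its entries are $0$ and at least $s$ are $\rho$, so after centering its squared norm is at least $s\rho^2/2$. By (1), $s\le2/(\lambda\rho)\le2n^2/(\lambda t^3)$.

The same holds for $-f$. With $t_0=(4n/\lambda)^{1/3}$ we obtain

$$\gamma^{-2}\le\sum_if_i^2\le n\int_0^\infty2t\min\{1,(t_0/t)^3\}\,dt=3nt_0^2.$$

Hence $\lambda\le4\cdot3^{3/2}n^{5/2}\gamma^3\le21n^{5/2}\gamma^3$. ∎

## Appendix B: Proof of Theorem 1

**Greedy removal.** By Lemma 1, the largest drop $g$ satisfies $g^2\ge(\lambda/21)^{2/3}n^{-5/3}$. By (1), deleting that edge leaves algebraic connectivity $\lambda'\le\lambda-g^2$. Concavity gives

$$(\lambda')^{1/3}\le\lambda^{1/3}-\frac{g^2}{3\lambda^{2/3}}\le\lambda^{1/3}-\frac1{23n^{5/3}}.$$

So there are at most $23n^{5/3}\lambda^{1/3}=23n\Lambda^{1/3}$ steps.

**Cost of Algorithm 1.** Put $H_t=2^{-t}H$ and $\Lambda_t=n^2\lambda_t$. In round $t$, order the nodes by their Fiedler entries. By (2), the drops across any gap in this order sum to at most $\lambda_t\|\mathbf y\|_1/2\le\lambda_t\sqrt n/2$. Hence at most $H_t^2/2$ deleted edges cross each gap, and the lengths of the deleted edges in this order sum to at most $nH_t^2/2$.

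There are at most $n$ edges of each length, so $h$ distinct edges have total length at least $h^2/(2n)$. Round $t$ therefore deletes at most $nH_t$ edges, and the total is at most $2nH$.

**Termination.** Apply Lemma 1 to the graph left by round $t$, using the Fiedler vector of that round. It gives $\Lambda_{t+1}\le21\Lambda_t^3/H_t^6$. Since $8\cdot21<13^2$, the numbers $\zeta_t=13\Lambda_t/H_t^3$ satisfy $\zeta_{t+1}\le\zeta_t^3$.

The choice of $H$ gives $\zeta_0=H^{-3^{1-r}}$. If all $r$ rounds are run, then $\zeta_r\le H^{-3}$, so $\Lambda_r\le1/13<4$ and the graph is disconnected.

The bounds for $\mathcal G(n,k)$ follow from (3), $\alpha_r\le1/2$ and $|\mathcal E|\le n^2$. ∎

## Appendix C: Proof of Lemma 2

The matrices $\mathbf L^\pm$ are irreducible with nonpositive off-diagonal entries. By the Perron–Frobenius theorem, $\mu^\pm$ is simple with a positive eigenvector $\boldsymbol\psi^\pm$, and $(\mathbf L^\pm-\lambda\mathbf I)^{-1}\ge0$ whenever $\lambda<\mu^\pm$.

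**Part 1.** Some nonzero combination of $\boldsymbol\psi^+$ and $\boldsymbol\psi^-$ is orthogonal to $\mathbf 1$. No edge joins the arms, so $\lambda\le\max\mu^\pm\le a/12$.

Let $\mathcal A$ and $\mathcal B$ be the hub ends and the clique ends of the noise edges. Subtracting the eigenvalue equations of two nodes of $\mathcal A$ shows that their entries are equal, because $\lambda$ is smaller than their degree. The same holds in $\mathcal B$. Let $\delta'$ be the value on $\mathcal B$ minus the value on $\mathcal A$. By (2), $a^2\delta'=\lambda Nm_Q$.

Subtracting from each eigenvalue equation its average over the hub or over the clique gives

$$y_v-m_0=\frac{a\delta'(1_{v\in\mathcal A}-a/z)}{2z-\lambda}\quad\text{on the hub},\qquad y_v-m_Q=-\frac{a\delta'(1_{v\in\mathcal B}-a/N)}{N-\lambda}\quad\text{on }\mathcal Q.$$

Thus $m_Q-m_0=\theta\delta'$ with $1\le\theta\le3$, and $m_0=(1-\theta\lambda N/a^2)m_Q$. By (4), the factor lies in $[1/2,1]$. All assertions of part 1 follow with $\delta=|\delta'|$.

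**Part 2.** Name the arms so that $\lambda\le\mu^+$. Let $\mathbf y^+$ be the restriction of $\mathbf y$ to $\mathcal X^+$, and let $\mathbf p$ be the indicator of the port. Since $\mathbf L^+\mathbf 1=z\mathbf p$,

$$(\mathbf L^+-\lambda\mathbf I)\mathbf y^+=zm_0\mathbf p,\qquad(\mathbf L^+-\lambda\mathbf I)(\mathbf y^+-m_0\mathbf 1)=\lambda m_0\mathbf 1. \tag{5}$$

If $m_0=0$, then $\mathbf y^+$ is a possibly zero multiple of $\boldsymbol\psi^+$, and we choose the sign to make it nonnegative. Otherwise choose the sign so that $m_0>0$. Pairing (5) with $\boldsymbol\psi^+$ shows that $\lambda\ne\mu^+$. The inverse is then nonnegative, so $\mathbf y^+\ge m_0\mathbf 1$.

**Part 3.** Now the argument of part 2 applies to both arms. If $m_0\ne0$, the sums of $\mathbf y$ over all four parts have the sign of $m_0$, contradicting $\mathbf y\perp\mathbf 1$. So $m_0=0$, and by part 1, $\mathbf y$ vanishes on the hub and the clique. On each arm it is a multiple of $\boldsymbol\psi^+$, and the multiples are opposite because $\mathbf y\perp\mathbf 1$. ∎

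## Appendix D: Proof of Theorem 2

The class $\mathcal G(n,k)$ grows with $k$, so it suffices to treat $k\le c_0n^2$ for a small absolute constant $c_0$.

### 1) Construction

Let $a=\lfloor\sqrt k\rfloor$. Let $w$ be the largest multiple of $20$ with $w^3\le kn/1500$. Let $D$ be the largest integer with $(2D+1)w\le n/2$, and put $N=n-(2D+1)w$. For small $c_0$ and large $n$,

$$a\le w,\qquad D\ge\max\{10^5,\ n/(5w)\},\qquad N\le(2D+5)w.$$

The hub has $w$ nodes and counts as layer $0$ of each arm. Each arm has layers $1,\dots,D$ of $w$ nodes, with consecutive layers completely joined.

Put $R=\lfloor D/8\rfloor$ and $d=w/20$. A *position* is a multiple $p$ of $250$ with $D/16\le p\le R-2$. At each position, in both arms, add the same $d$-regular bipartite graph between layers $p$ and $p+2$. We call it a *bundle* and its edges *shortcuts*.

There are at least $D/5000$ positions, so there are $\Omega(w^2D)=\Omega(k^{1/3}n^{4/3})$ shortcuts. The graph lies in $\mathcal G(n,k)$, and both communities are $w$-connected.

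Call a graph obtained by deleting shortcuts *admissible* if there is a position $p_*$ such that, in both arms, all bundles before $p_*$ are empty and all bundles after $p_*$ are intact. The two bundles at $p_*$ are arbitrary.

**Claim.** *In an admissible graph, every shortcut has larger drop than every edge that is not a shortcut. A shortcut at an earlier position has larger drop than one at a later position, whichever arms they lie in.*

The initial graph is admissible, and admissible graphs are connected. By the claim, a round either leaves an admissible graph or deletes all remaining shortcuts before any other edge. So the claim proves the theorem.

Fix an admissible graph. The vector equal to $i$ on layer $i$ of one arm has quadratic form at most $1.2w^2D$ and squared norm at least $wD^3/3$. Hence $\mu^\pm\le4w/D^2$. Condition (4) holds because

$$6N\cdot\frac{4w}{D^2}\le\frac{72w^2}{D}\le\frac{360w^3}{n}\le\frac k4\le a^2.$$

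Thus $\eta:=\lambda/w\le4/D^2$. Orient $\mathbf y$ as in Lemma 2(2).

Let $\mathbf x^\pm$ be the restriction of $\pm\mathbf y$ to $\mathcal X^\pm$. Let $m_i^\pm$ be its mean on layer $i$, with $m_0^\pm=\pm m_0$, and put $\phi_i^\pm=\eta\sum_{j>i}m_j^\pm$. On either arm, (2) gives

$$m_{i+1}^\pm-m_i^\pm=\phi_i^\pm-g_i^\pm,\qquad\phi_i^\pm=\phi_0^\pm-\eta\sum_{j=1}^im_j^\pm. \tag{6}$$

Here $w^2g_i^\pm$ is the sum of the outward differences of $\mathbf x^\pm$ over the shortcuts that pass from layers at most $i$ to layers above $i$.

### 2) One bundle

Fix an arm and a position $p$, and omit the superscript. Put $P=\phi_p+\phi_{p+1}$. Let $\mathcal S$ be the set of remaining shortcuts of the bundle and $\mathbf v$ their vector of outward differences. Let $J$ be the sum of the entries of $\mathbf v$, and $J_u$ the sum over the shortcuts at a node $u$. Define

$$\sigma=\frac1{2w-\lambda},\qquad\tau=\frac2{w^2}-\frac{2\sigma}w.$$

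Then $0.5\le\sigma w\le0.51$ and $0.98\le\tau w^2\le1$.

Let $u$ lie in layer $p$ and $u'$ in layer $p+2$. The eigenvalue equations, minus their layer averages, give

$$x_u-m_p=\sigma(J_u-J/w),\qquad x_{u'}-m_{p+2}=-\sigma(J_{u'}-J/w). \tag{7}$$

In the same way, $\mathbf x$ is constant on each layer $i\ge1$ that meets no shortcut. By (6), $m_{p+2}-m_p=P-2J/w^2$. Therefore

$$x_{u'}-x_u=P-\sigma(J_u+J_{u'})-\tau J. \tag{8}$$

Index matrices by the $dw$ shortcuts of the intact bundle. Let $\mathbf X$ and $\mathbf Z$ be the $0$–$1$ matrices that record a common inner end and a common outer end, diagonal included. Let $\mathbf E$ be the all-ones matrix, and put $\mathbf T=\sigma(\mathbf X+\mathbf Z)+\tau\mathbf E$. Then (8) reads

$$(\mathbf I+\mathbf T_{\mathcal{SS}})\mathbf v=P\mathbf 1.$$

The matrix $\mathbf T$ is nonnegative, and each row sums to $2\sigma d+\tau dw=1/10$. The bundle is simple, so $\mathbf{XZ}\le\mathbf E$ and $\mathbf{ZX}\le\mathbf E$. Hence

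$$\mathbf T^2\le\sigma^2d(\mathbf X+\mathbf Z)+(2\sigma^2+4\sigma\tau d+\tau^2dw)\mathbf E\le\mathbf T.$$

Put $\mathbf b=\mathbf T_{\mathcal{SS}^c}\mathbf 1$. Then $\mathbf T_{\mathcal{SS}}\mathbf b\le(\mathbf T^2)_{\mathcal{SS}^c}\mathbf 1\le\mathbf b$, and so

$$\boldsymbol\theta:=(\mathbf I+\mathbf T_{\mathcal{SS}})^{-1}\mathbf 1=\tfrac{10}{11}\Big[\mathbf 1+(\mathbf I-\mathbf T_{\mathcal{SS}}^2)^{-1}(\mathbf b-\mathbf T_{\mathcal{SS}}\mathbf b)\Big]\ge\tfrac{10}{11}\mathbf 1.$$

Also $\boldsymbol\theta=\mathbf 1-\mathbf T_{\mathcal{SS}}\boldsymbol\theta\le\mathbf 1$. Since $\mathbf v=P\boldsymbol\theta$, equations (7) and (8) yield three facts.

- **(B1)** Every remaining shortcut has drop between $\frac{10}{11}|P|$ and $|P|$. In an intact bundle every drop equals $\frac{10}{11}|P|$.
- **(B2)** We have $|g_p|=|g_{p+1}|\le|P|/20$. In an intact bundle, $g_p=g_{p+1}=P/22$.
- **(B3)** Entries in layers $p$ and $p+2$ are within $|P|/20$ of their layer means. Moreover $|x_{u'}-x_u|\le|P|$, whether or not $u$ and $u'$ are adjacent.

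### 3) The hub stays near zero

Let $F=\phi_0^+$. By Lemma 2(2), the $\phi_i^+$ are nonnegative and nonincreasing, and $\eta Dm_0\le F$. From $\mathbf y\perp\mathbf 1$ and Lemma 2(1),

$$0\le\phi_0^--\phi_0^+=\eta\big(m_0+Nm_Q/w\big)\le5\eta Dm_0. \tag{9}$$

Let $U=\max_{i\le R}|\phi_i^-|$. By (6) and (B2), $|m_i^-|\le m_0+1.1RU$ for $i\le R$. Since $\eta R^2\le1/16$,

$$U\le6F+\eta R(m_0+1.1RU)\le6.125F+0.07U.$$

Thus $U\le7F$. If $F=0$, then $m_0=U=0$, and (6), (B3) and Lemma 2 force $\mathbf y=0$. So we may rescale to $F=1$.

Identify the nodes of the two arms. By (5), $(\mathbf L^\pm-\lambda\mathbf I)\mathbf x^\pm=\pm wm_0\mathbf p$. Pair each of these equations with the other vector and subtract:

$$(\mathbf x^-)^T(\mathbf L^+-\mathbf L^-)\mathbf x^+=w^2m_0(m_1^++m_1^-)=w^2m_0(\phi_0^++\phi_0^-)\ge2w^2m_0.$$

The arms differ only in at most $w^2/20$ shortcuts at $p_*$. By (B3), each contributes at most $2\cdot14$ to the left side in absolute value. Therefore

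$$m_0\le0.7,\qquad\delta\le0.24. \tag{10}$$

### 4) The two arms agree

Let $W=\max_{i\le R}|\phi_i^+-\phi_i^-|$. By (B2), $|g_i^+-g_i^-|\le W/10$, except for $i\in\{p_*,p_*+1\}$, where it is at most $(2+14)/20=0.8$. By (6) and (10),

$$|m_i^+-m_i^-|\le1.4+1.6+1.1RW\qquad(i\le R).$$

Then (6) and (9) give $W\le3.5\eta D+\eta R(3+1.1RW)$. Consequently

$$W\le5\eta D\le0.01. \tag{11}$$

### 5) The ranking

By (6) and (10), $m_i^+\le i+1$. So for $i\le R$ we have $\phi_i^+\ge1-\eta R(R+1)\ge0.9$. As $g_i^+\le0.1$, it follows that $m_i^+\ge0.8i$ for $i\le R$. In particular, $m_i^+\ge D/20$ for $D/16\le i\le R$.

For positions $p<p'$, (6) now gives

$$P_p^+-P_{p'}^+\ge2\cdot250\cdot\eta D/20=25\eta D.$$

By (11), changing the arm changes $P$ by at most $10\eta D$. So both values $P_p^\pm$ exceed both values $P_{p'}^\pm$, and all of them are at least $1.78$. If a shortcut remains at $p$, then the bundles at $p'$ are intact. Hence (B1) proves the second assertion of the claim. It also shows that every shortcut has drop greater than $1.6$.

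It remains to bound the other drops. For $i\ge R$ we have $g_i^\pm=0$, and $\phi_D^\pm=0$. Solving (6) backward from $D$ shows that the two arms are proportional on these layers. Hence $|\phi_i^\pm|\le1.01$ for all $i$.

By (B2) and (B3), an edge between consecutive layers of an arm has drop at most $1.01+0.101+0.101$. By (10) and Lemma 2, an edge from the hub to a port has drop at most $1.01+0.24$, and noise and clique edges have drop at most $0.24$. All of these are below $1.6$, which proves the claim. ∎

## Appendix E: Proof of Theorem 3

### 1) Construction

Again we may assume $k\le c_0n^2$. Put

$$s=\lfloor n/38\rfloor,\quad N=n-19s,\quad a=\lfloor\sqrt k\rfloor,\quad w=\lfloor(kn/10^5)^{1/3}\rfloor,\quad K_*=1000^{18^r}.$$

For small $c_0$ we have $a\le s$ and $w\le s/4$. Let

$$H_0=\min\{(w/K_*)^{3\alpha_r},\ s/K_*\}.$$

Since $3\alpha_r\le3/2$ and $K_*^{3/2}\le2^{15\cdot18^r}$, it suffices to force cost $\Omega(nH_0)$. Let $H$ be the largest multiple of $3$ not exceeding $H_0$. If $H<w$, Theorem 2 already gives this cost. So assume $w\le H$.

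Let $\beta$ be the continuous function on $[0,9s]$ that equals

$$s\text{ on }[0,2s],\qquad H\text{ on }[3s,4s],\qquad w\text{ on }[5s,6s],\qquad s\text{ on }[7s,9s],$$

and is linear on the three remaining intervals. It is $1$-Lipschitz. Each arm has nodes $1,\dots,9s$, and $i<j$ are adjacent when $j-i\le\beta((i+j)/2)$. The port is $\{1,\dots,s\}$ and the hub has $s$ nodes. The resulting graph lies in $\mathcal G(n,k)$.

Call a spanning subgraph of this arm *$(K,\omega)$-regular* if it has the following properties.

- **(R1)** Consecutive nodes are adjacent. The closed neighborhood of $i$ in the arm is an interval $[\ell(i),u(i)]$, and the increments of $\ell$ and $u$ lie in $[0,K]$.
- **(R2)** Every degree $b(i)=u(i)-\ell(i)$ is at least $\omega$.
- **(R3)** Every original edge with an end outside $(2s,7s]$ is present.

By (R1), the interval spanned by an edge is a clique, and $|b(i+1)-b(i)|\le K$. Hence

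$$b(j)\le2Kb(i)\quad\text{whenever $i$ and $j$ are adjacent.} \tag{12}$$

Always $b(i)\le2s$, and by (R3), $b(i)\ge s$ outside $(2s,7s]$.

The quantity $j-i-\beta((i+j)/2)$ grows by between $1/2$ and $3/2$ when $j$ increases by one or $i$ decreases by one. So the original arm is $(3,w)$-regular, and therefore $(1000,w)$-regular.

To check (4), use the test vector $x_i=\min\{\max\{i-5s-w,0\},\,s-2w\}$. An edge on which it varies has length at most $w$. Otherwise the clique spanned by that edge would contain an edge of length $w+1$ inside $[5s,6s]$. The quadratic form is thus at most $sw^3$, and the squared norm is at least $3s^3/4$. So

$$\mu^\pm\le2w^3/s^2\le a^2/(6N).$$

This remains true when edges inside the arms are deleted.

### 2) The Fiedler vector of regular arms

Suppose that the arms are identical and $(K,\omega)$-regular, and that all other edges are present. By Lemma 2(3), it suffices to study the positive vector $\mathbf y$ on one arm. Call the space between $t$ and $t+1$ *gap $t$*. Put

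$$\nu_t=u(t)-\ell(t+1)+1+s\,1_{t<s}.$$

For any vector $\mathbf x$ on the arm,

$$\begin{aligned}(\mathbf L^+\mathbf x)_{t+1}-(\mathbf L^+\mathbf x)_t={}&\nu_t(x_{t+1}-x_t)-\sum_{j=u(t)+1}^{u(t+1)}(x_j-x_{t+1})\\&-\sum_{j=\ell(t)}^{\ell(t+1)-1}(x_t-x_j)-s\,x_s1_{t=s}.\end{aligned} \tag{13}$$

So for large $C$, the matrix $C\mathbf I-\mathbf L^+$ preserves the cone of nonnegative nondecreasing vectors. Power iteration from $\mathbf 1$ shows that $\mathbf y$ is nondecreasing. This adapts the monotonicity argument of Atkins, Boman and Hendrickson [12].

Put $\Delta_t=y_{t+1}-y_t$ and $\Phi=\lambda\sum_{j=1}^{9s}y_j$. Let $\Phi_t$ be the total drop of the arm edges crossing gap $t$. By (2) and monotonicity,

$$\Phi=s\sum_{j\le s}y_j,\qquad\Phi_t\le\Phi,\qquad\Phi_t\ge\Big(1-\frac t{9s}\Big)\Phi\ \text{ for }t\ge s. \tag{14}$$

**Lemma 3.** *Suppose $K\ge1000$ is an integer and $\omega\ge K^3$. Then:*

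1. *every arm edge at $i$ has drop at most $2K^{10}\Phi/b(i)^2$;*
2. *$\Delta_t\le K^{12}\Phi/b(t)^3$ for $t\ne s$;*
3. *$y_{t+K}-y_{t-K}\ge\Phi/(14\,b(t)^3)$ for $t\in(2s,7s]$.*

*Proof.* The edges crossing gap $t$ lie in $[\ell(t),u(t)]$, so there are at most $(b(t)+1)^2/4$ of them.

First we show that $\lambda\le b(t)/4$ for all $t$. If $b(t)\ge s$, this follows from $\lambda\le2w^3/s^2$. Otherwise $t\in(2s,7s]$, and testing $\mathbf L^+$ on the indicator of $(t,9s]$ gives $\lambda\le(b(t)+1)^2/(8s)\le b(t)/4$. Since $\nu_t\ge b(t)-K$, we obtain $\nu_t-\lambda\ge b(t)/2$.

Let $\Gamma$ be the maximum of $b(i)^2|y_i-y_j|$ over ordered adjacent pairs in the arm. Apply (13) to $\mathbf y$, so that its left side is $\lambda\Delta_t$. Each sum has at most $K$ terms, and $b(t+1)\ge3b(t)/4$. Hence

$$\Delta_t\le6K\Gamma/b(t)^3\qquad(t\ne s). \tag{15}$$

By (R3), at least $s^2/2$ edges cross gap $s$, so $\Delta_s\le2\Phi/s^2$.

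We claim that $\Gamma\le2K^{10}\Phi$, and may assume $\Gamma>64\Phi$. Take a maximizing pair $(i,j)$, with $b=b(i)$ and drop $g=\Gamma/b^2$. Then $\Delta_s\le8\Phi/b^2<g/8$. By (12) and (15), every other gap between $i$ and $j$ has

$$\Delta_t\le48K^4g/b\le K^5g/(8b).$$

Put $q=\lfloor b/K^5\rfloor$. Any set of at most $q$ gaps between $i$ and $j$ contributes at most $g/4$. So the first $q+1$ nodes and the last $q+1$ nodes of the interval between $i$ and $j$ form disjoint sets. They are joined by $(q+1)^2$ edges of drop at least $g/2$, all crossing a common gap. By (14), $\Phi\ge b^2g/(2K^{10})$. This proves the claim and part 1, and (15) gives part 2.

For part 3, note that $1<\ell(t)$ and $u(t)<9s$. If $u(t+K)=u(t)=j$, then $\ell(j)\le t$ and $\ell(j+1)>t+K$, contradicting (R1). So $u$ increases at some gap $t_1\in[t,t+K)$. Likewise $\ell$ increases at some gap $t_2\in[t-K,t)$.

Both $\nu_{t_1}$ and $\nu_{t_2}$ are at most $b(t)+K^2+1\le2b(t)$. Keeping one term of (13) at each of these gaps gives

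$$2b(t)\Delta_{t_1}\ge y_{u(t)}-y_{t+K},\qquad2b(t)\Delta_{t_2}\ge y_{t-K}-y_{\ell(t)}.$$

Therefore $y_{u(t)}-y_{\ell(t)}\le3b(t)(y_{t+K}-y_{t-K})$. On the other hand, (14) gives $\frac29\Phi\le\Phi_t\le b(t)^2(y_{u(t)}-y_{\ell(t)})$. Part 3 follows. ∎

### 3) A high threshold preserves regularity

**Lemma 4.** *In the setting of Lemma 3, suppose that $s\ge K^8H$ and*

$$1\le\omega'\le\min\{\omega,\ \omega^3/(K^{13}H^2)\}.$$

*A threshold round with $\gamma\ge\Phi/(20H^2)$ deletes only edges inside the arms. It leaves the arms identical and $(K^{18},\omega')$-regular.*

*Proof.* Noise and clique edges have drop zero. By (14), $y_1\le\Phi/s^2$. So by Lemma 3(1), each edge from the hub to a port has drop at most $y_s\le(1+2K^{10})\Phi/s^2\le\gamma$. Corresponding edges in the two arms have equal drops, so the arms stay identical.

If an edge at $i$ is deleted, Lemma 3(1) gives

$$b(i)<K^6H\le s/K^2. \tag{16}$$

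This preserves (R3). By Lemma 3(2), an edge inside $(2s,7s]$ of length at most $\lceil\omega'\rceil$ has drop at most $2\omega'K^{12}\Phi/\omega^3\le\gamma$. So every edge of length at most $\lceil\omega'\rceil$ survives. Consecutive nodes thus stay adjacent, and the new degree of $i$ is at least $\min\{b(i),\lceil\omega'\rceil\}\ge\omega'$.

Since $\mathbf y$ is monotone, the new neighborhoods are intervals $[\ell'(i),u'(i)]$ with nondecreasing ends. It remains to bound their increments from $i$ to $i+1$. We may assume that an edge at $i$ or $i+1$ was deleted, since otherwise these increments are unchanged.

By (16), $b(i)\le2s/K^2$, so $i\ne s$. By (12), every $t\in[\ell(i),u(i+1)]$ has $b(t)\le4Kb(i)<s$, and hence lies in $(2s,7s]$. For such $t$, parts 2 and 3 of Lemma 3 give

$$y_{t+K}-y_{t-K}\ge\frac{\Phi}{896K^3b(i)^3}\ge K^{-16}\Delta_i.$$

So a subinterval of $[\ell(i),u(i+1)]$ on which $\mathbf y$ rises by less than $\Delta_i$ has length less than $2K^{17}$.

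If $u'(i)=u(i)$, then $u'(i+1)-u'(i)\le K$. Otherwise $y_{u'(i)+1}>y_i+\gamma$, while $y_{u'(i+1)}\le y_{i+1}+\gamma$. The interval $[u'(i)+1,u'(i+1)]$ is then empty or of the kind just described, so $u'(i+1)-u'(i)\le2K^{17}\le K^{18}$.

Similarly, if $\ell'(i+1)=\ell(i+1)$, then the increment of $\ell'$ is at most $K$. Otherwise $y_{\ell'(i+1)-1}<y_{i+1}-\gamma$ and $y_{\ell'(i)}\ge y_i-\gamma$, and the same bound follows. ∎

### 4) A low threshold is expensive

Suppose that the arms are identical and regular, and take $t$ with $[t-2H,t+2H]\subset[3s,4s]$. At most $H^2$ edges cross gap $t$, and they lie in $[t-H,t+H]$. By (14), $\Phi_t\ge\Phi/2$, so

$$y_{t+H}-y_{t-H}\ge\Phi/(2H^2).$$

Split $[t-H,t+H]$ into six intervals of length $H/3$. On one of them, say $[p,p+H/3]$, the vector rises by at least $\Phi/(12H^2)$. Every pair with

$$i\in[p-H/3,\ p],\qquad j\in[p+H/3,\ p+2H/3]$$

is an edge of the original arm and has $y_j-y_i\ge\Phi/(12H^2)$.

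There are at least $s/(10H)$ disjoint windows $[t-2H,t+2H]$ in $[3s,4s]$, so there are at least $sH/90$ such pairs. After a round with $\gamma\le\Phi/(20H^2)$, none of them is an edge. Any schedule containing such a round therefore has cost at least $sH/90$.

### 5) Iteration

For $0\le t\le r$, define

$$K_t=1000^{18^t},\qquad\omega_t=K_*H\Big(\frac w{K_*H}\Big)^{3^t}.$$

Then $\omega_0=w$ and $\omega_{t+1}=\omega_t^3/(K_*H)^2$. The sequence decreases because $w\le H$. Also $\omega_r\ge K_*$, because $H^{3^r-1}\le(w/K_*)^{3^r}$. For $t<r$ we have $K_t^{18}\le K_*\le s/H$, so Lemma 4 applies with $(K,\omega,\omega')=(K_t,\omega_t,\omega_{t+1})$.

Consider at most $r$ threshold rounds that delete fewer than $sH/90$ edges in total. By induction, using step 4 and Lemma 4, the arms after $t$ rounds are identical and $(K_t,\omega_t)$-regular, and all other edges are present. The graph thus stays connected. Hence $h_r(G)\ge sH/90=\Omega(nH_0)$.

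Finally, let $r=1$ and allow the round to split ties. If its last deleted edge has drop greater than $\Phi/(20H^2)$, the graph stays connected by Lemma 4. Otherwise all the edges found in step 4 are deleted. ∎

## Appendix F: Proof of Theorem 4

Fix a small absolute constant $\varepsilon>0$. The constants in $O(\cdot)$ below do not depend on $\varepsilon$. Put $D=\lfloor n/20\rfloor$ and $R=\lfloor\varepsilon D\rfloor$.

Take a hub of four nodes, and two arms of $D$ layers of four nodes, with consecutive layers completely joined. For each positive multiple $p$ of $5$ with $p+4\le R$, add to each arm a *handle*, which is a new node adjacent to all of layers $p$ and $p+4$. The remaining nodes form the clique, and $a=1$. For large $n$ the graph lies in $\mathcal G(n,1)$, both communities are 4-connected, and there are $\Omega(\varepsilon n)$ handles.

Deleting handles keeps the graph connected. So it suffices to show that, after any set of handles is deleted, every remaining handle has larger node-LFVC than every node that is not a handle.

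The test vector equal to $i$ on layer $i$ and to $p+2$ on the handle at $p$ gives $\mu^\pm=O(D^{-2})$. So (4) holds for large $n$, and $\lambda=O(D^{-2})$. Orient $\mathbf y$ as in Lemma 2(2), define $\mathbf x^\pm$ and $m_i^\pm$ as in Appendix D, and put

$$\phi^\pm=\frac\lambda{16}\sum_{v\in\mathcal X^\pm}x_v^\pm.$$

The vector $\mathbf y$ is constant on each layer $i\ge1$, since the nodes of such a layer have the same neighbors. Lemma 2 and $\mathbf y\perp\mathbf 1$ give

$$\lambda Dm_0\le4\phi^+,\qquad0\le\phi^--\phi^+=O(\lambda Dm_0). \tag{17}$$

Let $Y$ be the largest absolute value among the $m_i^\pm$ with $i\le R$ and the entries of the handles. Put $E=\lambda RY$. For $0\le i\le R$, apply (2) to the layers above $i$ together with the handles at $p>i$. If no handle spans the step from layer $i$ to layer $i+1$, this gives

$$m_{i+1}^\pm-m_i^\pm=\phi^\pm+O(E). \tag{18}$$

Suppose instead that a handle $v$ at $p$ spans this step. Its eigenvalue equation is $(8-\lambda)x_v^\pm=4(m_p^\pm+m_{p+4}^\pm)$. So (2) becomes

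$$16(m_{i+1}^\pm-m_i^\pm)+2(m_{p+4}^\pm-m_p^\pm)=16\phi^\pm+O(E)\qquad(p\le i<p+4).$$

Summing these four equations gives $m_{p+4}^\pm-m_p^\pm=\frac83\phi^\pm+O(E)$. Hence each of the four steps equals $\frac23\phi^\pm+O(E)$, and each edge of the handle has drop $\frac43\phi^\pm+O(E)$.

It follows that $Y\le m_0+O(R\phi^++\lambda R^2Y)$. Since $\lambda R^2=O(\varepsilon^2)$, we get $Y=O(m_0+R\phi^+)$, and then $E=O(\varepsilon\phi^+)$ by (17). If $\phi^+=0$, then $\mathbf y$ vanishes up to layer $R+1$, and the eigenvalue equations force $\mathbf y=0$. So we may rescale to $\phi^+=1$.

From layer $R$ on, both arms satisfy the same recurrence and the same end condition, so $m_i^-$ is a constant multiple of $m_i^+$. The multiple is positive, because both steps at $i=R$ are positive by (18). Hence $m_R^-\ge0$. Since $m_0^-=-m_0$ and every step up to layer $R$ is $O(1)$, we conclude that $m_0=O(R)$.

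Therefore $\lambda Dm_0=O(\varepsilon)$. By (17) and Lemma 2(1), $\phi^-=1+O(\varepsilon)$ and $\delta=O(\varepsilon)$. Beyond layer $R$, the steps are nonnegative and nonincreasing by (2). So every edge between consecutive layers, including those at the hub, has drop at most $1+O(\varepsilon)$.

The node-LFVC values are now as follows.

- A handle has value $8(4/3)^2+O(\varepsilon)=128/9+O(\varepsilon)$.
- A node in a layer or in the hub is adjacent to at most one handle, so it has value at most $8+16/9+O(\varepsilon)=88/9+O(\varepsilon)$.
- A clique node has value at most $\delta^2+N(2\delta/N)^2=O(\varepsilon^2)$.

For small $\varepsilon$, the greedy method therefore deletes every handle before any other node. ∎
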